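# The Sample Complexity of Learning Mean Field Games with Strategic Complementarities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn a trembling-hand-perfect mean field equilibrium (T-MFE) of a mean field game with strategic complementarities. The bounds of Lee, Rengarajan, Kalathil and Shakkottai are exponential in an unquantified number of best-response steps. We show that an $\varepsilon$-approximate T-MFE can be learned with polynomially many samples in every such game, without continuity, contraction or mixing assumptions. For a fixed number $S\ge3$ of states, the minimax sample complexity is $\varepsilon^{-2}(\log\frac1\varepsilon)^{\Theta(\log S)}$. For $S\in\{3,4,5,9,10,11\}$ we determine it up to a factor $\log\log\frac1\varepsilon$. No bound of the form $\mathrm{poly}(S)\,\varepsilon^{-2-o(1)}$ is possible. We also give an online algorithm that observes only $\tilde O(\varepsilon^{-2})$ agents.

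## 1 Introduction

A game has *strategic complementarities* when higher play by others makes higher play more attractive to each agent (Milgrom and Roberts, 1990). Technology adoption and protection against infection are standard examples. For large dynamic populations, Adlakha and Johari (2013) showed that this order structure gives a mean field equilibrium and monotone best-response dynamics.

Lee et al. (2021) asked how to learn such an equilibrium when the transitions are unknown. They defined T-MFE and a best-response iteration, T-BR, and proved that learning algorithms can track it. Their main bound (Theorem 4) uses at least order $(B/\varepsilon)^{2/w}$ samples per iteration, with $w<1$. Here $B$ is exponential in the number $k_0$ of T-BR steps needed to approach the limit, and $k_0$ is not bounded. Their online bound (Theorem 5) has the same form. The exponential factor is removed only under a contraction hypothesis. Complementarity enters through the convergence of T-BR, but is not used to control statistical error.

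**Main Contributions:** We use the order structure to control the error as well. Let the game have $S$ states, $A$ actions and discount factor $\gamma$.

(i) We turn any deterministic algorithm for Tarski fixed points into a learning algorithm, at a cost of $\tilde O(SA(1-\gamma)^{-5}\varepsilon^{-2})$ samples per query (Theorem 1). This gives a fully polynomial bound for every game in the class, and the rate $\tilde O(\varepsilon^{-2})$ for fixed $S$.

(ii) We prove a converse. Every learner pays the product of $(S\varepsilon)^{-2}$ and the adversary bound of the Tarski problem, even in Lipschitz games with a unique equilibrium mean field (Theorem 2). Together with recent query bounds, this gives the minimax results in the abstract (Corollary 2).

(iii) Our guarantees bound the violation of the equilibrium conditions, whereas Lee et al. bound the distance to the limit of T-BR. We show that their criterion forces an exponential dependence on $k_0$ (Proposition 1). In nondegenerate games we still reach distance $\varepsilon$ from an exact T-MFE with $\tilde O(\varepsilon^{-2})$ samples (Proposition 2).

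(iv) In the online model of Lee et al., polynomially many observed agents suffice for play to be an approximate T-MFE in all but $SA+S/\varepsilon$ rounds (Theorem 3).

**Related Work:** Finite-sample results for stationary mean field games usually assume contraction (Guo et al., 2019; Zaman et al., 2023; Akbas et al., 2026). Zeng et al. (2024) allow several equilibria under a herding condition. Huang et al. (2024) avoid contraction in finite-horizon games, with bounds that depend on a given model class. For general stationary games, even finding an approximately invariant distribution is PPAD-hard (Yardim et al., 2024). Under complementarities, Dianetti et al. (2021) prove convergence of exact best responses, without a rate. A recent preprint on optimal stopping games (arXiv:2612.32501) considers supermodularity and inexact best responses.

Etessami et al. (2020) related finite supermodular games to the problem of finding a Tarski fixed point with an exact oracle. We use the algorithms of Chen et al. (2026a,b) and the lower bounds of Phillips (2026) and Li et al. (2026) for that problem as black boxes. Our repair of noisy answers is in the spirit of monotone reconstruction (Ailon et al., 2008), and Chen et al. (2023) also run a solver against an adaptively constructed monotone map. Our lower bound adapts the progress measure of Barnum et al. (2003) to sample transcripts. Aaronson (2006) used adversary arguments classically, and Ben-David and Blais (2020) used Hellinger distance to study noisy queries.

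What is new here is the pair of reductions between sampling in the game and exact queries. To our knowledge they give the first polynomial sample bound that follows from complementarities alone, and the first minimax lower bounds for this class.

## 2 Mean Field Games and Approximate Trembling-Hand Perfection

**Mean Field Games:** The states are $\mathcal S=\{0,\dots,d\}$, with $S=d+1\ge2$, and the actions are $\mathcal A=\{1,\dots,A\}$, with $A\ge2$. Proposition 3 treats general finite lattices. A mean field is a distribution $z$ on $\mathcal S$. A game consists of rewards $r(s,a,z)\in[-1,1]$, a kernel $P(\cdot|s,a,z)$ and a discount factor $\gamma\in(0,1)$.

The *tails* of $z$ are $\bar z_i=\sum_{s\ge i}z(s)$ for $1\le i\le d$. Stochastic dominance $z\preceq z'$ means $\bar z\le\bar z'$ coordinatewise. We use the distance $\|z-z'\|=\max_i|\bar z_i-\bar z'_i|$. Since $2\|z-z'\|\le\|z-z'\|_1\le2d\|z-z'\|$, passing to $\ell_1$ changes only polynomial factors in $S$.

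**Strategic Complementarities:** Call a function $\psi(s,a,z)$ *complementary* if it is nondecreasing in $s$, supermodular in $(s,a)$, and $\psi(s',a',z)-\psi(s,a,z)$ is nondecreasing in $z$ whenever $(s,a)\le(s',a')$. The following is the class studied by Lee et al.

**Definition 1 (MFG-SC).** A game is an MFG-SC if $r$ is complementary and, for every nondecreasing $\phi:\mathcal S\to\mathbb R$, the function $\sum_{s'}P(s'|s,a,z)\phi(s')$ is complementary and nondecreasing in $a$ and $z$.

**Trembling-Hand-Perfect Equilibrium:** Fix $\theta\in[0,1-1/A]$. An agent who intends action $a$ plays it with probability $1-\theta$, and plays each other action with probability $\theta/(A-1)$. Let $\tilde r$ and $\tilde P$ be the resulting expected reward and kernel, indexed by the intended action.

A strategy is a map $\pi:\mathcal S\to\mathcal A$ of intended actions. Its discounted value when the mean field is frozen at $z$ is $V_{\pi,z}$, and $V_z^*=\max_\pi V_{\pi,z}$. The population update is
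$$\Phi(z,\pi)=\sum_s z(s)\,\tilde P(\cdot|s,\pi(s),z).$$

**Definition 2 ($\varepsilon$-T-MFE).** A pair $(\pi,z)$ is an $\varepsilon$-T-MFE if
$$\text{(optimality)}\quad\|V_z^*-V_{\pi,z}\|_\infty\le\varepsilon,\qquad\text{(consistency)}\quad\|\Phi(z,\pi)-z\|\le\varepsilon.$$

The case $\varepsilon=0$ is the T-MFE of Lee et al. From now on, $\varepsilon,\delta\in(0,1)$.

**Sampling Model:** The reward is known. One *sample* is a draw from $P(\cdot|s,a,z)$ at a triple chosen by the learner. A draw from $\tilde P(\cdot|s,a,z)$ or from $\Phi(z,\pi)$ therefore also costs one sample.

**Remark 1.** Our upper bounds use no part of Assumption 1 of Lee et al. Its part (iii) bounds the distance between the kernels induced by the greedy strategies of any $Q_1,Q_2$ by $C_3\|Q_1-Q_2\|_\infty$. Replacing $Q_i$ by $tQ_i$ and letting $t\downarrow0$ shows that, as stated, it forces all strategies to induce the same kernel.

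## 3 Monotone Structure of Approximate Best Responses

Estimated best responses need not be monotone in the mean field. A small error can also flip an action and move the next mean field by a constant. We therefore select approximate best responses so that they are exactly monotone along the points visited.

**Menus:** Let $Q_z$ be the optimal Q-function of the MDP $(\tilde r,\tilde P)$ frozen at $z$. The gain from lowering an action is
$$\Delta_z(s,a)=\max_{b\le a}Q_z(s,b)-Q_z(s,a)\ge0.$$

**Lemma 1.** *In an MFG-SC:*

*(i) $\Delta_z(s,a)$ is nonincreasing in $s$ and in $z$.*

*(ii) If $z\preceq z'$, $\pi\le\pi'$ and $\pi'$ is nondecreasing, then $\Phi(z,\pi)\preceq\Phi(z',\pi')$.*

A *menu* is a set $C\subseteq\mathcal S\times\mathcal A$ that contains the lowest action at every state and is closed under raising the state. Unions and intersections of menus are menus. The strategy $\pi_C(s)=\max\{a:(s,a)\in C\}$ is nondecreasing in $s$ and in $C$.

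Put $\eta=(1-\gamma)\varepsilon/4$ and $C_z(\alpha)=\{(s,a):\Delta_z(s,a)\le\alpha\}$. A menu $C$ is *valid at $z$* if
$$C_z(0)\subseteq C\subseteq C_z(4\eta).$$

**Lemma 2.** *In an MFG-SC:*

*(i) If $C$ is valid at $z$, then $\|V_z^*-V_{\pi_C,z}\|_\infty\le\varepsilon$.*

*(ii) There are an absolute constant $c_0\ge3$ and a routine $\mathrm{Menu}(z,\delta)$ that uses*
$$m(\delta)=\left\lceil\frac{c_0\ln(SA/\delta)}{(1-\gamma)^5\varepsilon^2}\right\rceil$$
*independent draws from each $\tilde P(\cdot|s,a,z)$. It always returns a menu, and the menu is valid at $z$ with probability at least $1-\delta$.*

**Clipping:** Let $x_1,x_2,\dots$ be points of a poset. A sequence $(g_t)$ in a lattice is *ordered* if $x_i\le x_j$ implies $g_i\le g_j$, for all $i,j$. Given any sequence $(y_t)$ in the lattice, define its *clipped* values recursively by
$$g_t=(y_t\vee L_t)\wedge U_t,\qquad L_t=\bigvee_{j<t:\,x_j\le x_t}g_j,\qquad U_t=\bigwedge_{j<t:\,x_j\ge x_t}g_j.\tag{1}$$
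An empty join or meet is omitted.

**Lemma 3.** *(i) The clipped sequence is ordered. (ii) If $(\ell_t)$ and $(u_t)$ are ordered and $\ell_t\le y_t\le u_t$ for all $t$, then $\ell_t\le g_t\le u_t$ for all $t$.*

Thus clipping restores monotonicity, and errors do not accumulate over queries.

## 4 Learning T-MFE

### 4.1 Clipped Tarski Learning

Write $[n]=\{0,\dots,n-1\}$. A *$q$-query solver* is a deterministic algorithm that, for every monotone $f:[n]^d\to[n]^d$, queries a fixed point of $f$ within its first $q$ queries. Solvers are known with

- $q=dn$, by iterating $f$ from $0$;
- $q=O\big(5^d(\log n)^{1+\lceil\log_2((d+2)/3)\rceil}\big)$ for $d\ge3$ (Chen et al., 2026a, Theorem 2), and also for $d=2$ by adding a dummy coordinate;
- $q=(\log n)^{O(\log^2d)}$ for $d\ge2$ (Chen et al., 2026b, Theorem 1).

> **Algorithm 1: Clipped Tarski Learning**
>
> Set $n=\lceil2/\varepsilon\rceil$ and start a $q$-query solver on $[n]^d$. For $t=1,2,\dots$:
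>
> 1. Receive the query $x_t$. Let $z_t$ be the mean field with tails $\bar z_{t,i}=\max_{j\ge i}x_{t,j}/n$.
> 2. Compute $\hat C_t=\mathrm{Menu}(z_t,\delta/(2q))$. Clip it by (1), under set inclusion, to get $C_t$. Set $\pi_t=\pi_{C_t}$.
> 3. Take $\lceil2\varepsilon^{-2}\ln(4dq/\delta)\rceil$ fresh draws from $\Phi(z_t,\pi_t)$, with empirical tails $\hat p_t$. Set $y_{t,i}=\min\{\lfloor n\hat p_{t,i}\rfloor,n-1\}$. Clip $y_t$ by (1), coordinatewise, to get $g_t$.
> 4. If $g_t=x_t$, return $(\pi_t,z_t)$. Otherwise answer the query with $g_t$.

**Theorem 1.** *In every MFG-SC, Algorithm 1 stops within $q$ rounds and uses*
$$O\!\left(q\,\frac{SA}{(1-\gamma)^5\varepsilon^2}\log\frac{qSA}{\delta}\right)$$
*samples. With probability at least $1-\delta$, it returns an $\varepsilon$-T-MFE with a nondecreasing strategy.*

**Corollary 1.** *In every MFG-SC, an $\varepsilon$-T-MFE can be learned with probability at least $1-\delta$ from*
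$$O\!\left(\frac{S^2A}{(1-\gamma)^5\varepsilon^3}\log\frac{SA}{\varepsilon\delta}\right)$$
*samples, with polynomially many arithmetic operations.*

### 4.2 Lower Bound and Minimax Rates

Consider the monotone maps $f:[n]^d\to[n]^d$ that have a unique fixed point $x_f$. An *adversary matrix* is a nonzero, symmetric, nonnegative matrix $M$ indexed by these maps, with $M_{fg}=0$ whenever $x_f=x_g$. For $u\in[n]^d$, let $M^u_{fg}=M_{fg}\mathbf 1\{f(u)\ne g(u)\}$. With $\|\cdot\|_2$ the spectral norm, the adversary bound is
$$\Lambda(n,d)=\sup_M\frac{\|M\|_2}{\max_u\|M^u\|_2}.$$

Fix $A,\gamma,\theta$. Let $N^*(S,\varepsilon)$ be the least sample budget with which some randomized learner returns an $\varepsilon$-T-MFE with probability at least $2/3$ in every MFG-SC with $S$ states.

**Theorem 2.** *If $n\ge2$ and $\varepsilon\le1/(10Sn)$, then*
$$N^*(S,\varepsilon)\ge\frac{n^2}{18}\,\Lambda(n,S-1).$$
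*The bound holds even for games that have a unique equilibrium mean field, transition probabilities at least $1/(2S)$, and a kernel that is $6d$-Lipschitz in $z$.*

A learner may spread a few samples over many mean fields, without estimating the kernel accurately at any of them. Theorem 2 shows that the statistical cost and the search cost multiply nonetheless.

**Corollary 2.** *(i) Fix $S=d+1\ge3$, and put*
$$\alpha_-=2+\lfloor\log_4(d/2)\rfloor,\qquad\alpha_+=1+\lceil\log_2((d+2)/3)\rceil.$$
*As $\varepsilon\to0$,*
$$\Omega\!\left(\frac{\log^{\alpha_-}(1/\varepsilon)}{\varepsilon^2}\right)\le N^*(S,\varepsilon)\le O\!\left(\frac{\log^{\alpha_+}(1/\varepsilon)\,\log\log(1/\varepsilon)}{\varepsilon^2}\right).$$
*Both exponents equal $2$ for $S=3,4,5$, and both equal $3$ for $S=9,10,11$.*

*(ii) For every $C\ge0$ there is $c>0$ such that $N^*(S,\varepsilon)$ is not $O(S^C\varepsilon^{-2-c})$.*

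By (ii), the power of $1/\varepsilon$ in a fully polynomial bound such as Corollary 1 must exceed $2$.

### 4.3 Distance to an Exact T-MFE

The next result explains why we use Definition 2. In it, T-BR is exact best-response iteration from the least mean field, and learners must succeed with probability $2/3$.

**Proposition 1.** *(i) For each $k_0\ge1$ there are two 2-Lipschitz MFG-SC with two states in which T-BR reaches its limit within $k_0$ steps, such that estimating the limit within $1/5$ in both games requires $4^{k_0}/24$ samples.*

*(ii) No finite budget suffices to come within $1/5$ of an equilibrium mean field in every 1-Lipschitz MFG-SC with two states.*

Distance guarantees must therefore depend on the game. Call a T-MFE $(\pi,z^*)$ *regular* if $\|z-z^*\|=O(\|\Phi(z,\pi)-z\|)$ as $z\to z^*$. This holds under contraction. It also holds whenever $\Phi(\cdot,\pi)$, in tail coordinates, is differentiable at $z^*$ and $1$ is not an eigenvalue of the derivative. Multiple equilibria, unstable equilibria and ties between actions are all allowed.

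**Proposition 2.** *Suppose $r$ and $P$ are continuous in $z$ and every T-MFE is regular. Then there are $\kappa,\varepsilon_0>0$, depending on the game, with the following property. For every $\varepsilon\le\varepsilon_0$ and every $\varepsilon$-T-MFE $(\pi,z)$, there is an exact T-MFE $(\pi,z^*)$ with $\|z-z^*\|\le\kappa\varepsilon$.*

In such an MFG-SC, and for small $\varepsilon$, Algorithm 1 finds an exact equilibrium strategy and locates its mean field within $O(\varepsilon)$, using $\tilde O(\varepsilon^{-2})$ samples.

## 5 Online Learning of T-MFE

Without a simulator, the learner cannot choose the mean field. We use the model analyzed by Lee et al. The population follows $z_{k+1}=\Phi(z_k,\pi_k)$ exactly, where $\pi_k$ is the strategy announced for round $k$. As in their convergence proof, $z_0$ is the least mean field. The learner sees the states, actions, rewards and next states of $I$ agents, whose trembles and transitions are independent given the past. It need not see $z_k$.

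**Assumption 1.** We have $\theta>0$, and $P(s'|s,a,z)\ge\zeta/S$ for some $\zeta>0$ and all arguments.

This holds when each agent is replaced, with probability $\zeta$, by one in a uniformly random state.

> **Algorithm 2: Online Menu Learning**
>
> Let $C_0$ be the smallest menu. Set $\pi_0=\pi_1=\pi_{C_0}$ and play round $0$. For $k=1,\dots,K$:
>
> 1. Play $\pi_k$ and record the $I$ transitions.
> 2. Compute $\hat C_k=\mathrm{Menu}(z_k,\delta/(4K))$ from the record. To draw from $\tilde P(\cdot|s,a,z_k)$, draw a tremble $b$ of $a$ and take the next unused transition from $(s,b)$. If the record is insufficient, set $\hat C_k=C_0$.
> 3. Set $C_k=C_{k-1}\cup\hat C_k$ and $\pi_{k+1}=\pi_{C_k}$.

**Theorem 3.** *Let an MFG-SC satisfy Assumption 1, and let*
$$I\ge\frac{8SA}{\zeta\theta}\,m\!\left(\frac{\delta}{4K}\right)=O\!\left(\frac{SA\log(SAK/\delta)}{\zeta\theta(1-\gamma)^5\varepsilon^2}\right).$$
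*With probability at least $1-\delta$, the pair $(\pi_k,z_k)$ is an $\varepsilon$-T-MFE in all but at most $S(A-1)+(S-1)/\varepsilon$ of the rounds $k=1,\dots,K$.*

Polynomial bounds also hold when states and actions are only partially ordered.

**Proposition 3.** *Let $\mathcal S$ and $\mathcal A$ be arbitrary finite lattices, and measure consistency in total variation. In every MFG-SC, an $\varepsilon$-T-MFE can be learned with probability at least $1-\delta$ from*
$$\tilde O\big(S^4\varepsilon^{-5}+S^2A^3(1-\gamma)^{-5}\varepsilon^{-3}\big)$$
*samples. Theorem 3 holds with $m$ multiplied by $A^2$.*

## 6 Conclusions

Strategic complementarities alone make approximate T-MFE learnable with polynomially many samples. For a fixed state space, the cost beyond $\varepsilon^{-2}$ is governed by the Tarski problem.

Three gaps remain. For most $S$, the exponents $\alpha_-$ and $\alpha_+$ differ, as the underlying query bounds do. We do not claim optimal dependence on $A$ or $1-\gamma$, or optimal polynomial factors in $S$. Finally, Theorem 3 assumes the exact mean field flow and does not cover feedback from the fluctuations of a finite population.

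## References

- S. Aaronson (2006). Lower bounds for local search by quantum arguments. *SIAM J. Comput.* 35.
- S. Adlakha and R. Johari (2013). Mean field equilibrium in dynamic games with strategic complementarities. *Oper. Res.* 61.
- N. Ailon, B. Chazelle, S. Comandur and D. Liu (2008). Property-preserving data reconstruction. *Algorithmica* 51.
- G. Akbas, N. Saldi, B. Anahtarci and C. D. Kariksiz (2026). Entropy-regularized mean-field games with average-reward criterion. arXiv:2610.15871.
- M. G. Azar, R. Munos and H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Mach. Learn.* 91.
- H. Barnum, M. Saks and M. Szegedy (2003). Quantum query complexity and semi-definite programming. *CCC*.
- S. Ben-David and E. Blais (2020). A tight composition theorem for the randomized query complexity of partial functions. arXiv:2002.10809.
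- X. Chen, Y. Li and M. Yannakakis (2023). Reducing Tarski to unique Tarski (in the black-box model). *CCC*.
- X. Chen, R. Gao, Y. Li, A. Rubinstein and M. Yannakakis (2026a). Tarski fixed points in quasi-FPT queries. arXiv:2610.07055.
- X. Chen, R. Gao, Y. Li and M. Yannakakis (2026b). Tarski fixed points in quasipolynomial time. arXiv:2612.38252.
- J. Dianetti, G. Ferrari, M. Fischer and M. Nendel (2021). Submodular mean field games: existence and approximation of solutions. *Ann. Appl. Probab.* 31.
- K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis (2020). Tarski's theorem, supermodular games, and the complexity of equilibria. *ITCS*.
- X. Guo, A. Hu, R. Xu and J. Zhang (2019). Learning mean-field games. arXiv:1901.09585.
- J. Huang, N. He and A. Krause (2024). Model-based RL for mean-field games is not statistically harder than single-agent RL. arXiv:2402.05724.
- *Learning mean-field games of optimal stopping via entropy regularization* (2026). arXiv:2612.32501.
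- K. Lee, D. Rengarajan, D. Kalathil and S. Shakkottai (2021). Reinforcement learning for mean field games with strategic complementarities. *AISTATS*; arXiv:2006.11683.
- T. Li, W. Ma, Z. Yang and X. Zhao (2026). Bootstrapping classical and quantum query lower bounds for finding Tarski fixed points. arXiv:2610.16209.
- P. Milgrom and J. Roberts (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* 58.
- R. Phillips (2026). The quantum query complexity of finding a Tarski fixed point on the 2D grid. arXiv:2604.08223.
- V. Strassen (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
- B. Yardim, A. Goldman and N. He (2024). When is mean-field reinforcement learning tractable and relevant? arXiv:2402.05757.
- M. A. Zaman, A. Koppel, S. Bhatt and T. Başar (2023). Oracle-free reinforcement learning in mean-field games along a single sample path. *AISTATS*; arXiv:2208.11639.
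- S. Zeng, S. Bhatt, A. Koppel and S. Ganesh (2024). Learning in herding mean field games. arXiv:2408.04780.

## Appendix A: Proofs of Results in Section 3

### A.1 Proof of Lemma 1

We apply the induction of Adlakha and Johari (2013) to intended actions. A tremble of $a$ is a mixture of $a$ and a uniform action, with weight $\theta A/(A-1)\in[0,1]$ on the latter. The properties in Definition 1 are preserved by freezing the action and by convex combinations. Hence $(\tilde r,\tilde P)$ also satisfies Definition 1.

(i) Call $V_z(s)$ *admissible* if it is nondecreasing in $s$, and $V_{z'}-V_z$ is nondecreasing in $s$ whenever $z\preceq z'$. For admissible $V$ and $y=(s,a)$, put
$$G_z(y)=\tilde r(y,z)+\gamma\tilde P_{y,z}V_z,$$
where $\tilde P_{y,z}$ denotes expectation over the next state. Then $G_z$ is nondecreasing in $s$ and supermodular in $y$. For $y\le y'$ and $z\preceq z'$,
$$(\tilde P_{y',z'}-\tilde P_{y,z'})V_{z'}\ge(\tilde P_{y',z'}-\tilde P_{y,z'})V_z\ge(\tilde P_{y',z}-\tilde P_{y,z})V_z.$$
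The first inequality holds because $V_{z'}-V_z$ is nondecreasing, and the second because $V_z$ is nondecreasing. So $G$ is complementary.

Let $V'_z(s)=\max_aG_z(s,a)$, which is nondecreasing in $s$. Take $s\le s'$ and $z\preceq z'$. Let $a$ be a maximizer at $(s',z)$, and $b$ a maximizer at $(s,z')$. Then
$$\begin{aligned}V'_{z'}(s')-V'_{z'}(s)&\ge G_{z'}(s',a\vee b)-G_{z'}(s,b)\\&\ge G_z(s',a\vee b)-G_z(s,b)\\&\ge G_z(s',a)-G_z(s,a\wedge b)\ \ge\ V'_z(s')-V'_z(s).\end{aligned}$$
Thus $V'$ is admissible. Value iteration from $V=0$ converges pointwise, so $Q_z(s,a)$ is complementary. For $b\le a$, the difference $Q_z(s,b)-Q_z(s,a)$ is therefore nonincreasing in $s$ and $z$. Maximizing over $b\le a$ proves (i).

(ii) Let $\phi$ be nondecreasing, and put $\psi(s)=\tilde P_{(s,\pi(s)),z}\phi$ and $\psi'(s)=\tilde P_{(s,\pi'(s)),z'}\phi$. Then $\psi\le\psi'$, and $\psi'$ is nondecreasing. Hence $\sum_sz(s)\psi(s)\le\sum_sz'(s)\psi'(s)$. ∎

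### A.2 Proof of Lemma 2

We use the following result, with rewards rescaled to $[-1,1]$.

**Fact 1 (Azar et al., 2013, Theorem 1).** *Consider a discounted MDP with known rewards in $[-1,1]$, and let $\eta,\delta\in(0,1)$. From $O((1-\gamma)^{-3}\eta^{-2}\log(SA/\delta))$ independent transitions per state-action pair, empirical Q-value iteration computes, in polynomially many operations, an estimate within $\eta$ of the optimal Q-function in sup norm, with probability at least $1-\delta$.*

(i) Let $a^*$ maximize $Q_z(s,\cdot)$. Then $(s,a^*)\in C_z(0)\subseteq C$, so $a^*\le\pi_C(s)$. Since $(s,\pi_C(s))\in C_z(4\eta)$,
$$Q_z(s,\pi_C(s))\ge Q_z(s,a^*)-4\eta=V_z^*(s)-4\eta.$$
The Bellman equations give $\|V_z^*-V_{\pi_C,z}\|_\infty\le4\eta+\gamma\|V_z^*-V_{\pi_C,z}\|_\infty$. The claim follows because $4\eta/(1-\gamma)=\varepsilon$.

(ii) Take $\hat Q$ from Fact 1, and define $\hat\Delta$ from $\hat Q$ in the way that $\Delta_z$ is defined from $Q_z$. Return
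$$\hat C=\{(s,a):\hat\Delta(s',a)\le2\eta\text{ for some }s'\le s\}.$$
This is always a menu. If $\|\hat Q-Q_z\|_\infty\le\eta$, then $|\hat\Delta-\Delta_z|\le2\eta$ everywhere, so $C_z(0)\subseteq\hat C$. For $(s,a)\in\hat C$ with witness $s'$, Lemma 1(i) gives $\Delta_z(s,a)\le\Delta_z(s',a)\le4\eta$. ∎

### A.3 Proof of Lemma 3

Both parts are by induction on $t$.

(i) If $i,j<t$ and $x_i\le x_t\le x_j$, then $g_i\le g_j$. Thus $L_t\le U_t$, and (1) gives $L_t\le g_t\le U_t$. These are exactly the new order constraints.

(ii) If $j<t$ and $x_j\le x_t$, then $g_j\le u_j\le u_t$. Hence $L_t\le u_t$, and symmetrically $U_t\ge\ell_t$. Therefore
$$\ell_t\le y_t\wedge U_t\le g_t\le y_t\vee L_t\le u_t.\qquad∎$$

## Appendix B: Proofs of Results in Section 4

### B.1 Proof of Theorem 1 and Corollary 1

*Termination.* Whatever the samples are, the answers $g_t$ lie in $[n]^d$ and are ordered, by Lemma 3(i). Suppose the first $q$ rounds pass without stopping. Define
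$$f(x)=\bigvee\{g_t:t\le q,\ x_t\le x\},$$
with the empty join equal to $0$. This map is monotone and satisfies $f(x_t)=g_t$. The solver is deterministic, so its first $q$ queries on $f$ are $x_1,\dots,x_q$. None is a fixed point, which is a contradiction. Summing the samples over at most $q$ rounds gives the stated bound.

*The good event.* Let $p_t$ be the tail vector of $\Phi(z_t,\pi_t)$. Given the past, $\hat C_t$ is invalid at $z_t$ with probability at most $\delta/(2q)$. Given the past and $\pi_t$, Hoeffding's inequality shows that $\|\hat p_t-p_t\|_\infty>\varepsilon/2$ has probability at most $\delta/(2q)$. With probability at least $1-\delta$, neither failure occurs in any round. We work on this event.

*Optimality.* The map $x_t\mapsto z_t$ is monotone. By Lemma 1(i), the sequences $C_{z_t}(0)$ and $C_{z_t}(4\eta)$ are ordered. Lemma 3(ii) shows that each $C_t$ is valid at $z_t$. Lemma 2(i) then gives the optimality condition in every round.

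*Consistency.* The menus $C_t$ are ordered, so the strategies $\pi_t$ are ordered, and each is nondecreasing in $s$. By Lemma 1(ii), $(p_t)$ is ordered. Also,
$$\|y_t/n-p_t\|_\infty\le1/n+\varepsilon/2\le\varepsilon.$$
Apply Lemma 3(ii) in $\mathbb R^d$, with the bounds $n(p_t\pm\varepsilon\mathbf 1)$. This gives $\|g_t/n-p_t\|_\infty\le\varepsilon$. In the last round $g_t=x_t$. Since $p_{t,i}=\max_{j\ge i}p_{t,j}$,
$$|\bar z_{t,i}-p_{t,i}|\le\max_{j\ge i}|x_{t,j}/n-p_{t,j}|\le\varepsilon.$$
This proves Theorem 1.

For Corollary 1, use the iteration solver, which has $q=dn=O(S/\varepsilon)$. The solver, the clipping and the routine Menu each take polynomially many operations. ∎

### B.2 Proof of Theorem 2

Let $f:[n]^d\to[n]^d$ be monotone with a unique fixed point $x_f$. Define
$$f^\circ_i(u)=\operatorname{median}\{u_i-1,\ f_i(u),\ u_i+1\}.$$
Then $f^\circ$ is a monotone self-map of $[n]^d$ with the same unique fixed point. Put $h=1/(2Sn)$ and $b_i=1-i/S$. For a mean field $z$, let $x_i(z)$ be the projection of $(\bar z_i-b_i)/h$ onto $[0,n-1]$. With $\tau$ uniform on $[1/4,3/4]$, set
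$$F_f(x)=\mathbb E\,f^\circ(\lfloor x+\tau\mathbf 1\rfloor).$$

The game $\Gamma_f$ has zero reward. Its kernel $P_f(\cdot|z)$ does not depend on $(s,a)$ and has tail vector $b+hF_f(x(z))$. The $i$-th tail lies in $[b_i,b_i+1/(2S)]$, so this defines a distribution whose atoms are all at least $1/(2S)$. The kernel is nondecreasing in $z$, and therefore $\Gamma_f$ is an MFG-SC.

To check the Lipschitz bound, let $\|x-x'\|_\infty\le1$. The roundings of $x$ and $x'$ differ with probability at most $2\|x-x'\|_1$, and their images under $f^\circ$ differ by at most $3$ in each coordinate. So $\|F_f(x)-F_f(x')\|_\infty\le6d\|x-x'\|_\infty$. Subdividing segments extends this to all $x,x'$. Hence $P_f$ is $6d$-Lipschitz in $z$.

We first show that an approximate equilibrium reveals $x_f$.

**Lemma 4.** *If $\|P_f(\cdot|z)-z\|\le h/5$, then $\lfloor x(z)+\frac14\mathbf 1\rfloor=x_f$. The unique equilibrium mean field of $\Gamma_f$ has tails $b+hx_f$.*

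*Proof.* Write $x=x(z)$, $u=\lfloor x+\frac14\mathbf 1\rfloor$ and $v=\lfloor x+\frac34\mathbf 1\rfloor$. Projection is nonexpansive and $F_f(x)\in[0,n-1]^d$, so $\|F_f(x)-x\|_\infty\le1/5$. By monotonicity,
$$f^\circ(u)\le F_f(x)\le x+\tfrac15\mathbf 1,\qquad f^\circ(v)\ge F_f(x)\ge x-\tfrac15\mathbf 1.$$
Since $f^\circ$ is integer valued, $f^\circ(u)\le u$ and $f^\circ(v)\ge v$. Iterating $f^\circ$ from $u$ reaches a fixed point below $u$, and iterating from $v$ reaches one above $v$. Thus $x_f\le u\le v\le x_f$, which proves the first claim. It also gives $F_f(x)=x_f$, so an equilibrium mean field must have tails $b+hx_f$. Substitution shows that this mean field is invariant. ∎

Next we bound what one sample reveals. Let $\lambda_z$ be the law of $\lfloor x(z)+\tau\mathbf 1\rfloor$, which does not depend on $f$.

**Lemma 5.** *For all $f,g,z$,*
$$1-\sum_s\sqrt{P_f(s|z)P_g(s|z)}\le\frac1{n^2}\sum_u\lambda_z(u)\mathbf 1\{f(u)\ne g(u)\}.$$

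*Proof.* Let $\lambda\in[0,1]$ be the sum on the right. The vectors $f^\circ(u)$ and $g^\circ(u)$ agree when $f(u)=g(u)$, and always differ by at most $2$ in each coordinate. So the tails of the two kernels differ by at most $2h\lambda$, and their atoms by at most $4h\lambda$. All atoms are at least $1/(2S)$. The left side therefore equals
$$\frac12\sum_s\frac{(P_f(s|z)-P_g(s|z))^2}{\big(\sqrt{P_f(s|z)}+\sqrt{P_g(s|z)}\big)^2}\le\frac S2\cdot\frac{16h^2\lambda^2}{2/S}=\frac{\lambda^2}{n^2}\le\frac{\lambda}{n^2}.\qquad∎$$

*Proof of Theorem 2.* Take a learner that succeeds with probability at least $2/3$ on every $\Gamma_f$. We may assume that it always takes exactly $T$ samples. Let $\omega$ be its random seed. Given $\omega$, let $p_f^\omega(\sigma)$ be the probability in $\Gamma_f$ that the first $t$ samples form the word $\sigma\in\mathcal S^t$. The next mean field queried is a function $z(\omega,\sigma)$ that does not depend on $f$.

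Fix an adversary matrix $M$. By the Perron–Frobenius theorem, there is a nonnegative unit vector $v$ with $v^\top Mv=\|M\|_2$. Define
$$B_t(f,g)=\mathbb E_\omega\sum_{\sigma\in\mathcal S^t}\sqrt{p_f^\omega(\sigma)p_g^\omega(\sigma)},\qquad W_t=\sum_{f,g}M_{fg}v_fv_gB_t(f,g).$$
Then $W_0=\|M\|_2$.

Put $\xi_{\omega,\sigma}(f)=v_f\sqrt{p_f^\omega(\sigma)}$, so that $\sum_{\sigma\in\mathcal S^t}\|\xi_{\omega,\sigma}\|_2^2=1$ for each $\omega$. All entries of $M$ and $\xi_{\omega,\sigma}$ are nonnegative, so Lemma 5 gives
$$W_t-W_{t+1}\le\frac1{n^2}\,\mathbb E_\omega\sum_{\sigma\in\mathcal S^t}\sum_u\lambda_{z(\omega,\sigma)}(u)\;\xi_{\omega,\sigma}^\top M^u\xi_{\omega,\sigma}\le\frac{\max_u\|M^u\|_2}{n^2}.\tag{2}$$

Now suppose $M_{fg}>0$, so that $x_f\ne x_g$. Consider the event that the output $z$ satisfies $\lfloor x(z)+\frac14\mathbf 1\rfloor=x_f$. Since $\varepsilon\le h/5$, Lemma 4 shows that it has probability $p\ge2/3$ in $\Gamma_f$ and $p'\le1/3$ in $\Gamma_g$. Applying Cauchy–Schwarz on the event and on its complement,
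$$B_T(f,g)\le\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le\sqrt{1-(p-p')^2}\le\frac{\sqrt8}3<\frac{17}{18}.$$
Hence $W_0-W_T\ge\|M\|_2/18$. Summing (2) over $t<T$ gives
$$T\ge\frac{n^2}{18}\cdot\frac{\|M\|_2}{\max_u\|M^u\|_2}.$$
Taking the supremum over $M$ completes the proof. ∎

### B.3 Proof of Corollary 2

We use the following bounds. They were proved in order to bound quantum query complexity, but they are statements about the matrix quantity $\Lambda$.

**Fact 2.** *(a) $\Lambda(n,2)=\Omega(\log^2n)$ (Phillips, 2026).*

*(b) For every integer $w\ge2$,*
$$\Lambda(nw,4d)\ge\beta(w)\Lambda(n,d),\qquad\beta(w)=\frac{\ln w-2}{4\pi}$$
*(Li et al., 2026: Theorem 1.3, followed by Theorem 1.2 and Lemma 2.7).*

The quantity $\Lambda$ is nondecreasing in both arguments. Indeed, extend $f$ to a larger grid by $(x,y)\mapsto(f(x\wedge(n-1)\mathbf 1),0)$. This preserves monotonicity, uniqueness of the fixed point, and the collection of matrices $M^u$.

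(i) The upper bound is Theorem 1 with the solver of Chen et al. (2026a), for which $\log q=O(\log\log(1/\varepsilon))$. For the lower bound, put
$$n=\lfloor1/(10S\varepsilon)\rfloor,\qquad j=\lfloor\log_4(d/2)\rfloor,\qquad w=\lfloor n^{1/(j+1)}\rfloor.$$
For small $\varepsilon$, Fact 2 gives
$$\Lambda(n,d)\ge\Lambda(w^{j+1},2\cdot4^j)\ge\beta(w)^j\Lambda(w,2)=\Omega(\log^{j+2}n).$$
Now apply Theorem 2.

(ii) Choose $w$ with $\beta(w)\ge4^{C+4}$, and let $c=1/\log_2w\le1$. The two constant maps show that $\Lambda(2,1)\ge1$. For $t\ge1$, take $S=4^t+1$, $n=2w^t$ and $\varepsilon=1/(10Sn)$. Fact 2(b) and Theorem 2 give
$$N^*(S,\varepsilon)\ge n^2\,4^{(C+4)t}/18.$$
Since $w^c=2$, we have $S^C\varepsilon^{-2-c}=O(n^2\,4^{(C+3)t}\,2^t)$. The ratio of the two quantities is $\Omega(2^t)$, which is unbounded. ∎

### B.4 Proof of Proposition 1

Take two states and zero reward. Let the next state be $1$ with probability $\varphi(x)$, where $x=z(1)$ and $\varphi:[0,1]\to[1/4,3/4]$ is nondecreasing. This is an MFG-SC, and T-BR iterates $\varphi$ from $0$.

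Suppose two such functions differ by at most $\nu$. Each sample then contributes at most $16\nu^2/3$ to the relative entropy between the two transcripts. If the games have disjoint sets of correct outputs, the transcripts of a successful learner are at total variation distance at least $1/3$. Pinsker's inequality gives $T\ge1/(24\nu^2)$.

(i) Let
$$\varphi_\nu(x)=\min\{3/4,\ 1/4+\nu+2(x-1/4)_+\}.$$
Its $k$-th iterate from $0$, for $k\ge1$, is $\min\{3/4,\ 1/4+(2^k-1)\nu\}$. For $\nu=0$, the limit $1/4$ is reached in one step. For $\nu=2^{-k_0}$, the limit $3/4$ is reached within $k_0$ steps. Hence $T\ge4^{k_0}/24$.

(ii) Let
$$\varphi_\pm(x)=(1-\nu)\operatorname{median}\{1/4,x,3/4\}+\nu(1/2\pm1/4).$$
These functions differ by less than $\nu$, and their unique fixed points are $3/4$ and $1/4$. Let $\nu\downarrow0$. ∎

### B.5 Proof of Proposition 2

Suppose the claim fails. Then for each $j$ there are $\varepsilon_j\le1/j$ and an $\varepsilon_j$-T-MFE $(\pi_j,z_j)$ such that no T-MFE $(\pi_j,z^*)$ has $\|z_j-z^*\|\le j\varepsilon_j$. There are finitely many strategies and the simplex is compact. So along a subsequence, $\pi_j=\pi$ and $z_j\to z^*$.

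The functions $\Phi(z,\pi)$, $V_{\pi,z}$ and $V_z^*$ are continuous in $z$, so $(\pi,z^*)$ is a T-MFE. Regularity gives $\|z_j-z^*\|=O(\varepsilon_j)$, which is a contradiction for large $j$. ∎

## Appendix C: Proofs of Results in Section 5

### C.1 Proof of Theorem 3

*Coverage.* Let $\delta'=\delta/(4K)$ and $m=m(\delta')\ge3\ln(SA/\delta')$. Fix $k\ge1$. We apply Chernoff's bound three times.

1. Given the history through the actions of round $k-1$, the states in round $k$ are independent, and each equals any given $s$ with probability at least $\zeta/S$. So every state holds at least $I\zeta/(2S)\ge4Am/\theta$ observed agents, except with probability $Se^{-m}$.
2. Given these states and $\pi_k$, the actions are independent, and each action has probability at least $\theta/A$. So every pair $(s,b)$ is recorded at least $2m$ times, except with further probability $SAe^{-m/2}$. The record then also determines $\tilde r(\cdot,\cdot,z_k)$.
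3. The tremble matrix is doubly stochastic. Hence the number of transitions from $(s,b)$ that Menu requests is a sum of independent indicators with mean $m$. All these numbers are at most $2m$, except with probability $SAe^{-m/3}$.

Given the history through the actions of round $k$, the recorded next states are independent, with laws $P(\cdot|s,b,z_k)$. For the analysis, extend each list by further independent draws. On the extended lists, Menu receives independent draws from $\tilde P$, and so it fails with probability at most $\delta'$. Outside the three exceptional events it reads only recorded transitions. Therefore $\hat C_k$ is invalid at $z_k$ with probability at most $\delta'+3SAe^{-m/3}\le4\delta'$. With probability at least $1-\delta$, every $\hat C_k$ is valid at $z_k$.

*Monotonicity.* For any data, the strategies are nondecreasing in $s$ and satisfy $\pi_k\le\pi_{k+1}$. Since $z_0$ is the least mean field, Lemma 1(ii) gives $z_k\preceq z_{k+1}$ by induction. On the good event, Lemma 1(i) then gives
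$$C_{z_k}(0)\subseteq\hat C_k\subseteq C_k\subseteq\bigcup_{1\le j\le k}C_{z_j}(4\eta)=C_{z_k}(4\eta).$$
By Lemma 2(i), $\pi_{k+1}$ is $\varepsilon$-optimal at $z_k$.

*Counting.* It follows that $(\pi_k,z_k)$ is an $\varepsilon$-T-MFE unless $\pi_{k+1}\ne\pi_k$ or $\|z_{k+1}-z_k\|>\varepsilon$. The first case occurs at most $S(A-1)$ times. The second occurs at most $(S-1)/\varepsilon$ times, because
$$\sum_k\|z_{k+1}-z_k\|\le\sum_{i=1}^d\sum_k(\bar z_{k+1,i}-\bar z_{k,i})\le S-1.\qquad∎$$

### C.2 Proof of Proposition 3

On a lattice, $z\preceq z'$ means that $z(U)\le z'(U)$ for every up-set $U$. The proofs of Lemma 1 and Lemma 2(ii) apply unchanged.

*Actions.* Let $\pi_C(s)$ be the join of the actions that $C$ allows at $s$. Replace $\eta$ by $\eta/A$ in the definition of validity and in Menu, which multiplies $m$ by $A^2$. Supermodularity gives
$$Q_z(s,a\vee b)-Q_z(s,a)\ge Q_z(s,b)-Q_z(s,a\wedge b)\ge-\Delta_z(s,b).$$
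A valid menu contains an optimal action at $s$. Start from that action and join the other allowed actions one at a time. The total loss is at most $4\eta$, so Lemma 2(i) still holds.

*States.* Let $\rho(s)\in[0,S-1]$ be the number of states strictly below $s$. If $z\preceq z'$, there is a coupling $X\le X'$ of $z$ and $z'$ (Strassen, 1965). Hence
$$d_{\rm TV}(z,z')\le\mathbb P(X\ne X')\le\mathbb E\rho(X')-\mathbb E\rho(X).$$
So the total variation increments of an increasing sequence of mean fields sum to at most $S-1$. With these two changes, the proof of Theorem 3 applies as written.

*Simulator.* Let $\bot$ and $\top$ be the least and greatest states, with point masses $e_\bot$ and $e_\top$. Put $K=\lceil4S/\varepsilon\rceil$, $\nu=\varepsilon/(8K)$ and $z_0=e_\bot$. For $k=0,\dots,K-1$, compute $\hat C_k=\mathrm{Menu}(z_k,\delta/(2K))$, and set $C_k=\bigcup_{j\le k}\hat C_j$ and $\pi_k=\pi_{C_k}$. Let $\hat p_k$ be the empirical law of $O(\nu^{-2}(S+\log(K/\delta)))$ draws from $\Phi(z_k,\pi_k)$, and set
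$$z_{k+1}=\Big(1-\frac\varepsilon4\Big)\hat p_k+\frac\varepsilon4\Big(\Big(1-\frac kK\Big)e_\bot+\frac kKe_\top\Big).$$
By Lemma 2(ii), Hoeffding's inequality and a union bound over rounds and subsets of $\mathcal S$, the following holds with probability at least $1-\delta$: every $\hat C_k$ is valid at $z_k$, and every $\hat p_k$ has total variation error at most $\nu$.

On this event the sequence $(z_k)$ is increasing. First, $z_0\preceq z_1$. If $z_{k-1}\preceq z_k$, then Lemma 1(ii) shows that every nonempty proper up-set $U$ satisfies
$$z_{k+1}(U)-z_k(U)\ge-2\nu+\frac{\varepsilon}{4K}=0.$$
As in Section C.1, each $C_k$ is therefore valid at $z_k$, and $\pi_k$ is $\varepsilon$-optimal there. Some $k<K$ has $d_{\rm TV}(z_k,z_{k+1})\le(S-1)/K\le\varepsilon/4$. Return $(\pi_k,z_k)$ for such a $k$. Its consistency error is at most $\varepsilon/4+\varepsilon/4+\nu\le\varepsilon$. Summing the samples over the $K$ rounds gives the stated bound. ∎
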